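\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{clm}{Claim}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\mass}{\mathsf{mass}}
\newcommand{\veps}{\varepsilon}

\begin{document}
\title{Gathering What Matters in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{(Constant-Factor Clustering with a Uniform Lower Bound and Outliers)}
\institute{}
\maketitle

\begin{abstract}
In $r$-gathering with outliers, we open at most $k$ centers, each open center must serve at least $r$ points, and up to $m$ points may be left out. For the $k$-median and $k$-means objectives, the known constant-factor algorithms that respect all three requirements take time exponential in $k$. We give a deterministic polynomial-time constant-factor approximation in arbitrary metric spaces, with $k$, $r$ and $m$ part of the input and no requirement violated. The bound $r$ is the same for all centers, and the constants are large. Specifically, we obtain:
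\begin{itemize}
\item Constant-factor approximations for $k$-median and $k$-means with a uniform lower bound and any number of outliers.
\item The same guarantee with arbitrary opening costs, and hence for facility location with a uniform lower bound and outliers.
\item A limit on such results: there is a fixed constraint on seven labels for which $k$-means has a constant-factor approximation without outliers, but is NP-hard to approximate within $n^{1-\veps}$ with outliers.
\end{itemize}
The main tool replaces a metric transportation problem by one penalty per unit of demand. The same penalties are accurate within a factor of $3$ for every possible placement of additional unlimited suppliers.
\end{abstract}

\section{Introduction}
Two requirements are often added to center-based clustering. A \emph{lower bound} asks that every cluster have at least $r$ points, which models anonymity or a minimum viable load. An \emph{outlier budget} allows $m$ points to be discarded, so that a little noise does not determine the solution. For $k$-median, each requirement alone admits a polynomial-time constant-factor approximation~\cite{svitkina,as12,arsch,chen,kls}.

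Jaiswal and Kumar~\cite{jk} showed how to combine outliers with a broad class of constraints, with $r$-gathering as their first example. They reduce the outlier version to $((k+m)/\veps)^{O(m)}$ outlier-free instances at a loss of $1+\veps$, and ask how far this overhead can be lowered. We ask whether the exponential dependence on $k$ and $m$ can be removed altogether at a constant loss. We show that it can for a uniform lower bound, and that it cannot for their labelled framework in general, unless P${}={}$NP.

The difficulty is that the two requirements interact. When a cluster is abandoned, its points become available to complete other clusters. A solution therefore needs open centers near the points it serves, and it may also need \emph{abandoned} clusters near the open ones. Both placements must be made within exact budgets.

\subsection{Preliminaries}
An instance consists of a set $X$ of $n$ clients and a finite set $F$ of facilities in a metric $D$, opening costs $o_f\ge0$, and integers $k\ge1$, $1\le r\le n$ and $0\le m<n$. Points may be co-located. Let $p=n-m$. We fix an integer $z\ge1$ and write $c(x,y)=D(x,y)^z$.

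A solution opens at most $k$ facilities and assigns at least $p$ clients to them, so that each open facility receives at least $r$ clients. Its cost is the total opening cost plus the sum of $c(x,f)$ over the assigned pairs. The minimum cost is denoted by $\opt$. With zero opening costs, $z=1$ gives $k$-median and $z=2$ gives $k$-means. Taking $k=|F|$ gives facility location.

As is usual for lower-bounded clustering~\cite{bera,arsch}, $k$ is an upper bound. The formulation in~\cite{jk} asks for exactly $k$ clusters. It captures ours, for zero opening costs, by trying every $k'\le k$. We make no claim about the exact version.

The input is rational. After scaling, we assume that distances are even integers and opening costs are integers. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $z$, and $a_+=\max(a,0)$. The distance to an empty set is $\infty$. We repeatedly use the triangle inequality together with
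\[
(d_1+\dots+d_j)^z\le j^{z-1}(d_1^z+\dots+d_j^z)
\]
for a bounded number $j$ of terms.

\subsection{Our results}
\begin{theorem}[Main Theorem]\label{thm:main}
For every fixed integer $z\ge1$ there are a constant $C_z$ and a deterministic polynomial-time algorithm with the following guarantee. On every instance as above, it opens at most $k$ facilities, assigns at least $r$ clients to each, leaves out at most $m$ clients, and pays at most $C_z\cdot\opt$.
\end{theorem}

We do not optimize $C_z$. In the language of~\cite{jk}, a single outlier set, found in polynomial time, suffices for this constraint up to a constant loss.

The proof rests on a fact about transportation problems. Consider a set $U$ of \emph{seats} and a set $X$ of clients in a finite pseudometric $\delta$, and let $S$ be a set of points. A \emph{filling} gives each seat $u$ either a client $x$, at cost $\delta(u,x)$, or a \emph{placeholder}, at cost $\delta(u,S)$. Each client is used at most once, while placeholders are unlimited. Let $G(S)$ be the minimum cost of a filling.

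\begin{theorem}[Universal penalties]\label{thm:pen}
One can compute in polynomial time numbers $\pi_u\in[0,\infty]$, for $u\in U$, such that for every $S$,
\[
G(S)\ \le\ R(S):=\sum_{u\in U}\min\{\pi_u,\delta(u,S)\}\ \le\ 3\,G(S).
\]
If $\delta$ is integral, so are the finite $\pi_u$.
\end{theorem}

Our last result concerns labelled constraints. Give each client one of the seven labels $w,a_1,a_2,a_3,b_1,b_2,b_3$. Call a cluster \emph{balanced} if $\#w+\#a_j=\#b_j$ for $j=1,2,3$. Like a lower bound, this condition is preserved when clusters are merged.

\begin{theorem}[Labelled version]\label{thm:hard}
Metric $k$-means with at most $k$ balanced clusters has a polynomial-time constant-factor approximation when $m=0$. When $m$ is part of the input, it is NP-hard to approximate within $n^{1-\veps}$ for every fixed $\veps>0$.
\end{theorem}

\subsection{Comparison with earlier work}
Without outliers, Svitkina~\cite{svitkina} gave the first constant-factor approximation for facility location with a uniform lower bound. Ahmadian and Swamy~\cite{as12} improved the constant, and Li~\cite{li} handled non-uniform bounds. The uniform results extend to $k$-median (see~\cite{arsch}). For $k$-means, Bera et al.~\cite{bera} obtain a constant factor in time exponential in $k$. Arutyunova and Schmidt~\cite{arsch} obtain one in polynomial time by letting points count towards more than one cluster.

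Without lower bounds, Chen~\cite{chen} gave the first constant factor for $k$-median with outliers. Krishnaswamy, Li and Sandeep~\cite{kls} treated both objectives by iterative rounding.

With both requirements, polynomial-time constant factors were known for radius-based objectives~\cite{aggarwal,as16}. For facility location, Dabas and Gupta~\cite{dg} give an algorithm that violates both the lower bound and the outlier budget. For $k$-median and $k$-means, the ratios $3+\veps$ and $9+\veps$ are known in time FPT in $k$ and $m$~\cite{gjk,jk}. These are much better ratios than ours when the parameters are small. The reductions in~\cite{aisx,zhang} also have overhead exponential in $m$.

In polynomial time, tree embeddings and dynamic programming give a logarithmic ratio for $z=1$ (compare~\cite{dmv}), but that argument does not bound squared distances. Dabas~\cite{dabas} recently obtained a constant factor for \emph{capacitated} facility location with outliers, where the number of facilities is unrestricted. We know of no earlier polynomial-time constant-factor algorithm for our problem, even for $z=1$.

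\subsection{Our Techniques}
We first restrict the centers to a set of well-separated \emph{sites}, each having at least $3r/4$ clients nearby. The selection rule follows Mettu and Plaxton~\cite{mp}. As in Svitkina's work~\cite{svitkina}, a closed site is then viewed as a supplier for the open ones. We treat its supply as unlimited and repair the resulting overuse at the end. For $z>1$, many short moves can be much cheaper than one long move, so we measure transportation in the shortest-path metric of $D^z$.

Theorem~\ref{thm:pen} now removes the competition for clients. The penalty of a seat is the time at which the Hungarian method fills it. To analyze a given $S$, we stop each dual variable at its own time, chosen so that no client outlasts the seat it occupies. Using one dual process to bound many solutions is reminiscent of the ghost process of P\'al and Tard\'os~\cite{pt}.

What remains is a two-sided covering problem: clients want a nearby open site, and seats want a nearby closed site. We adapt the iterative rounding of~\cite{kls}, including its radius caps and star constraints. We also use radius bounds of the kind introduced by Kumar~\cite{kumar}, and proxies for clients as in~\cite{jk,kls}. The new obstacle is that the two families of covering constraints can cross. We overcome it by observing that a tight fractional constraint of either kind guarantees both an open and a closed site. Of two crossing constraints, the larger can therefore be given up.

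\section{Algorithm}
\paragraph{Sites.}
Let $h=\lceil3r/4\rceil$, and let $B(f,t)$ be the set of clients at distance at most $t$ from $f$. Define
\[
\rho(f)=\min\{t\ge0:\ |B(f,t)|\ge h\ \text{ and }\ t^z|B(f,t)|\ge o_f\}.
\]
Scan the facilities in nondecreasing order of $\rho$, and keep $f$ unless a facility already kept is within $2\rho(f)$ of it. The kept facilities form the set $V$ of \emph{sites}. Every facility $f$ has a site $\hat f$ with $D(f,\hat f)\le2\rho(f)$ and $\rho(\hat f)\le\rho(f)$. Distinct sites satisfy
\begin{equation}\label{eq:sep}
D(i,j)>2\max\{\rho(i),\rho(j)\}.
\end{equation}
The \emph{home} of a client is its nearest site, with ties broken arbitrarily. The \emph{core} $K_i$ consists of the $h$ clients nearest to $i$. By~\eqref{eq:sep}, they all have home $i$.

\paragraph{The surrogate objective.}
Form a graph on the disjoint union of $V$ and $X$. Join every two sites, and join each client to its home. An edge $vw$ has length $c(v,w)$. Let $\delta$ be the shortest-path distance. Place $r$ seats at each site, and compute the penalties of Theorem~\ref{thm:pen}.

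For nonempty $T\subseteq V$, let $A(T)$ be the sum of the $p$ smallest values $c(x,T)$, $x\in X$. Define
\[
\Phi(T)=\sum_{i\in T}o_i+A(T)+R(V\setminus T),
\qquad
\Phi^*=\min_{1\le|T|\le k}\Phi(T).
\]

\paragraph{The linear program.}
The procedure \textsf{Round}$(k',\Gamma)$ receives guesses for the size and value of a minimizer of $\Phi$, with $1\le k'<|V|$ and $\Gamma\ge0$. The \emph{levels} are $1,2,4,\dots$, up to the first power of two exceeding $8(\operatorname{diam}D+\Gamma^{1/z})$.

For each level $t$ with $t^z\le\Gamma$, build a set $Z_t$ by scanning the clients. Add $x$ if at most $2\Gamma/t^z$ of the clients already in $Z_t$ are within distance $t$ of it. The \emph{cap} $\kappa_x$ is the largest $t$ with $x\in Z_t$, or $0$ if there is none.

For a client $x$, a site $v$ and a level $t$, define the \emph{positive} and \emph{negative balls}
\[
N^+(x,t)=\{i\in V:D(x,i)<t\},\qquad
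N^-(v,t)=\{i\in V:\delta(v,i)<t^z\}.
\]
For a seat $u$, $N^-(u,t)$ denotes the ball of its site. Given $y\in[0,1]^V$, write $y(Q)=\sum_{i\in Q}y_i$. A positive set $Q$ has $\mass(Q)=y(Q)$, and a negative set has $\mass(Q)=|Q|-y(Q)$. The ball $N^-(v,t)$ is \emph{forced} if
\begin{equation}\label{eq:forced}
\sum_{u:\ \delta(u,v)\le t^z/2}\min\{\pi_u,t^z/2\}>\Gamma .
\end{equation}
We minimize
\[
\sum_i o_iy_i+2\sum_{i,x}c(x,i)\xi_{ix}
+\sum_u\sum_{t:\,t^z\le\pi_u}t^z\bigl(1-\mass(N^-(u,t))\bigr)_+
\]
subject to the following constraints, returning nothing if they are infeasible:
\begin{itemize}
\item $0\le\xi_{ix}\le y_i\le1$, $\sum_i\xi_{ix}\le1$, $\sum_{i,x}\xi_{ix}=p$, and $y(V)=k'$;
\item $\xi_{ix}=0$ if $D(x,i)>5\kappa_x$, and $y_i=0$ if $o_i>\Gamma$;
\item $\sum_xc(x,i)\xi_{ix}\le2^z\Gamma y_i$ for every site $i$;
\item every forced ball has mass at least $1$.
\end{itemize}
From an optimal solution, fix $\alpha_{ix}=\xi_{ix}/y_i\in[0,1]$, with $0/0=0$. Put $\sigma_x(y)=\sum_i\alpha_{ix}y_i$. From now on only $y$ changes. Note that
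\begin{equation}\label{eq:star}
\sum_x\alpha_{ix}c(x,i)\le2^z\Gamma\qquad\text{for every }i\in V.
\end{equation}

\paragraph{Iterative rounding.}
Initially, every client is \emph{partial} and every ball is \emph{unmarked}. We also keep a list of \emph{certificates}, initially empty. A certificate is a set of sites with a sign and a level, and some certificates are designated \emph{anchors}. Certificates are ranked by level, and within a level the positive ones have smaller rank than the negative ones. A site $i$ is \emph{fractional} if $0<y_i<1$.

Permanently fix all integral coordinates of $y$, and apply the following updates while any is possible.
\begin{enumerate}
\item[(U1)] A partial client with $\sigma_x(y)=1$ becomes \emph{full}.
\item[(U2)] An unmarked ball of mass at least $1$ is marked and added to the list.
\item[(U3)] Let $Q$ be a listed non-anchor of mass exactly $1$ that contains a fractional site. If $Q$ shares a fractional site with an anchor of smaller or equal rank, that anchor \emph{dismisses} $Q$. Otherwise $Q$ becomes an anchor and dismisses all other anchors with which it shares a fractional site.
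\end{enumerate}
Dismissed certificates leave the list, but marks are permanent. Suppose a negative anchor $Q'$ of level $t$ dismisses a positive certificate, sharing the fractional site $i$. In that case we also choose $i'\in Q'\setminus\{i\}$ with $D(i,i')<t$, and list $\{i,i'\}$ as a positive non-anchor of level $t$.

After the updates, define
\[
\Psi(y)=\sum_io_iy_i+2\sum_{x\text{ partial}}\sum_ic(x,i)\alpha_{ix}y_i
+\sum_{(Q,t)}t^z\bigl(1-\mass(Q)\bigr)_+ .
\]
The last sum has a term for each unmarked $N^+(x,t)$ with $x$ full, and a term for each seat $u$ and unmarked $N^-(u,t)$ with $t^z\le\pi_u$. Replace $y$ by a vertex minimizing $\Psi$ over the following polytope, on which $\Psi$ is affine:
\begin{itemize}
\item $y\in[0,1]^V$, $y(V)=k'$, and fixed coordinates keep their values;
\item $\#\{\text{full clients}\}+\sum_{x\text{ partial}}\sigma_x(y)\ge p$ (the \emph{count constraint});
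\item $\sigma_x(y)\le1$ for partial clients, and unmarked balls have mass at most $1$;
\item listed certificates have mass at least $1$, with equality for anchors.
\end{itemize}
Repeat until no update applies at the new vertex. We will show that this vertex is integral or has exactly two fractional sites $a,b$, with $y_a+y_b=1$. \textsf{Round} returns the sets $T^a$ and $T^b$ obtained by adding $a$ or $b$ to $\{i:y_i=1\}$. In the integral case, both are the support of $y$.

The complete algorithm follows. The procedure \textsf{Repair} is given in the proof of Lemma~\ref{lem:repair}.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$r$-gathering with outliers.}\label{alg}
\For{each value $o_{\max}$ among the opening costs}{
Using only facilities of cost at most $o_{\max}$, compute $V$, $\delta$ and $\pi$.\;
Let $\mathcal L=\{V\}$ if $|V|\le k$, and $\mathcal L=\emptyset$ otherwise. Pick any site $i_0$.\;
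\For{$1\le k'\le\min\{k,|V|-1\}$ and $\Gamma\in\{0,1,2,4,\dots\}$ with $\Gamma\le2\Phi(\{i_0\})$}{
Add the sets returned by \textsf{Round}$(k',\Gamma)$ to $\mathcal L$.\;
}
Run \textsf{Repair} on a set $T\in\mathcal L$ minimizing $\Phi$.\;
}
Output the cheapest solution found.\;
\end{algorithm}

\section{Analysis}
We first prove Theorem~\ref{thm:pen}. We then show that $\Phi^*\lesssim\opt$, that any $T$ can be turned into a solution of cost $O(\Phi(T))$, and that \textsf{Round} approximately minimizes $\Phi$.

\subsection{Proof of Theorem~\ref{thm:pen}}
Run the Hungarian method in continuous time $\tau\ge0$. It maintains a matching $M$ of seats to clients and potentials $\phi_\tau\ge0$, starting from the empty matching and zero potentials. At all times,
\begin{equation}\label{eq:dual}
\phi_\tau(u)-\phi_\tau(x)\le\delta(u,x)\qquad(u\in U,\ x\in X),
\end{equation}
with equality on $M$. A vertex is \emph{active} if it is reachable from an unmatched seat by an alternating path of tight edges. If an unmatched client is active, augment along such a path, and set $\pi_u=\tau$ for the seat $u$ at its start. Otherwise, raise all active potentials at unit rate. Seats that are never matched get $\pi_u=\infty$.

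The active set only grows between augmentations, so there are polynomially many events. Unmatched seats have potential $\tau$, and unmatched clients have potential $0$. Between events, each active client is matched to an active seat.

\paragraph{The inequality $G\le R$.}
For $W\subseteq U$, let $\mu(W)$ be the minimum cost of matching all of $W$ to clients. By~\eqref{eq:dual}, $M$ is always a cheapest matching of its seats. An augmentation at time $\tau$ raises its cost by $\tau$. Thus, if $W_u$ is the set of seats matched before $u$, a finite $\pi_u$ equals $\mu(W_u+u)-\mu(W_u)$. This proves integrality, and also $G(\emptyset)=R(\emptyset)$.

We use the classical inequality~\cite{shapley}
\[
\mu(W+u)+\mu(W')\le\mu(W)+\mu(W'+u)\qquad(W\subseteq W',\ u\notin W').
\]
To see it, take optimal matchings for $W$ and $W'+u$. The alternating path starting at $u$ ends at a client, and exchanging edges along it gives matchings for $W+u$ and $W'$.

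Adding the seats of $W$ in the order in which they were matched now gives $\mu(W)\le\sum_{u\in W}\pi_u$. Match the seats with $\pi_u<\delta(u,S)$, and give placeholders to the rest. This shows $G(S)\le R(S)$.

\paragraph{The inequality $R\le3G$.}
Let $S\neq\emptyset$. For a seat or client $v$, put $g(v)=\delta(v,S)$ and
\[
H_v(\tau)=g(v)+\phi_\tau(v)-2\tau .
\]
This function is continuous, starts nonnegative, and decreases at rate at least $1$. Let $\tau_v$ be its zero, and set $\psi(v)=\phi_{\tau_v}(v)\ge0$. Since $\phi_\tau(v)\le\tau$, we have $\psi(v)\le\tau_v\le g(v)$.

We claim that $\psi(u)-\psi(x)\le3\delta(u,x)$ for every seat $u$ and client $x$. If $\tau_u\le\tau_x$, this follows from~\eqref{eq:dual} at time $\tau_u$, because potentials never decrease. Otherwise, \eqref{eq:dual} and the triangle inequality give
\[
H_u(\tau_x)\le H_x(\tau_x)+2\delta(u,x)=2\delta(u,x).
\]
Hence $\tau_u\le\tau_x+2\delta(u,x)$, and
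$\psi(u)\le\phi_{\tau_x}(u)+2\delta(u,x)\le\psi(x)+3\delta(u,x)$.
Summing over an optimal filling yields
\begin{equation}\label{eq:psi}
\sum_u\psi(u)-\sum_x\psi(x)\le3G(S).
\end{equation}

Say that $v$ is \emph{counted} at time $\tau$ if it is active and $H_v(\tau)>0$. Then $\psi(v)$ is the total time for which $v$ is counted. Between events, a counted client $x$ is matched to an active seat $u$, and
\[
H_u(\tau)-H_x(\tau)=g(u)-g(x)+\delta(u,x)\ge0 .
\]
So $u$ is counted too. In addition, every seat $u$ is unmatched and counted while $\tau<\min\{\pi_u,g(u)\}$. Integrating over time shows that the left side of~\eqref{eq:psi} is at least $R(S)$. \qed

\subsection{The surrogate optimum is small}
\begin{clm}\label{cl:radius}
For every facility $f$ and set $C$ of at least $r$ clients,
\[
|C|\,\rho(f)^z\le4\Bigl(o_f+\sum_{x\in C}c(x,f)\Bigr).
\]
\end{clm}
\begin{proof}
Let $q$ be the number of clients at distance less than $\rho(f)$ from $f$. By minimality of $\rho(f)$, either $q<h$ or $q\rho(f)^z\le o_f$. In the first case $q<3r/4$, so at least a quarter of $C$ is at distance at least $\rho(f)$. In the second case, $o_f$ pays for the near clients and the others pay for themselves. \qed
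\end{proof}

\begin{lemma}\label{lem:sites}
If $o_{\max}$ is the largest opening cost in an optimal solution, then $\Phi^*\lesssim\opt$.
\end{lemma}
\begin{proof}
Let the optimal centers be $f_1,f_2,\dots$, in nondecreasing order of $\rho$. Let their clusters be $C_1,C_2,\dots$, with union $P^*$. For $x\in C_j$, put $\gamma_x=(D(x,f_j)+2\rho(f_j))^z$. By Claim~\ref{cl:radius}, $\sum_{x\in P^*}\gamma_x\lesssim\opt$.

The balls $B_i=B(i,\rho(i))$, $i\in V$, are disjoint. Every $x\in B_i\cap C_j$ satisfies $\rho(i)^z\le\gamma_x$. This is clear if $\hat f_j=i$. Otherwise it follows from
\[
2\rho(i)<D(i,\hat f_j)\le\rho(i)+D(x,f_j)+2\rho(f_j).
\]

Let $Y_l=\bigcup_{j\le l}(C_j\cup B_{\hat f_j})$, and take the least $l$ with $|Y_l|\ge p$. Start with $Y=Y_{l-1}\cup C_l$. If it has fewer than $p$ clients, enlarge it within $Y_l$ to exactly $p$. Since $|Y_{l-1}|<p$, in both cases
\[
|Y\setminus P^*|\le p-\sum_{j<l}|C_j|\le\sum_{j\ge l}|C_j| .
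\]
Set $\gamma_x=\rho(f_l)^z$ for $x\in Y\setminus P^*$. The ordering of the centers then gives $\sum_{x\in Y}\gamma_x\lesssim\opt$. Moreover, with $T=\{\hat f_1,\dots,\hat f_l\}$, we have $\rho(i)^z\le\gamma_x$ whenever $i\in T$ and $x\in B_i\cap Y$.

Assign $C_j$ to $\hat f_j$ for $j\le l$. Assign each remaining client of $Y$ to the site of $T$ whose ball contains it. Client $x$ pays at most $\gamma_x$, and each site of $T$ receives at least $r$ clients. For $i=\hat f_j$ with $j<l$, we have $B_i\subseteq Y$ and
$o_i\le|B_i|\rho(i)^z\le\sum_{x\in B_i}\gamma_x$.
The last site costs at most $o_{\max}\le\opt$. Thus $\sum_{i\in T}o_i+A(T)\lesssim\opt$.

Finally, fill the seats of each $i\in T$ with $r$ of its assigned clients, and use placeholders elsewhere. Going through the home of $x$ shows $\delta(x,i)\le(1+2^z)c(x,i)$. So $G(V\setminus T)\lesssim\opt$, and Theorem~\ref{thm:pen} completes the proof. \qed
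\end{proof}

\subsection{From the surrogate to a feasible solution}
\begin{lemma}\label{lem:repair}
Given a nonempty $T\subseteq V$ with $|T|\le k$ and $\Phi(T)<\infty$, one can find in polynomial time a feasible solution with centers in $T$ and cost $O(\Phi(T))$.
\end{lemma}
\begin{proof}
Let $S=V\setminus T$ and $G=G(S)\le R(S)$. Compute an optimal filling in which all seats at $S$ hold placeholders.

We may assume that, for each $i\in T$, all of $K_i$ is seated at $i$. Indeed, suppose $x\in K_i$ is not. Some seat at $i$ has an occupant outside $K_i$, and by~\eqref{eq:sep} it costs at least $c(x,i)$. Give this seat to $x$, and give the former seat of $x$, if any, to that occupant. Every path from $x$ to another site passes through $i$, so the cost does not increase. Each exchange seats one more core client at home.

\smallskip\noindent\emph{Step 1: replacing paths by direct moves.}
Give each seat at $j\in T$ a \emph{route}, a shortest path of sites $v_0,\dots,v_q=j$. It starts at the occupant's home or, for a placeholder, at a $\delta$-nearest site of $S$. Call $i\in T$ \emph{busy} if more than $r/4$ routes leave it. Let $\nu_i$ be the $D$-distance from $i$ to the nearest other site. Charging each route edge to its tail gives
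$\sum_{i\text{ busy}}r\nu_i^z\le4G$.

Regard $S$ as closed, and scan the busy sites in nondecreasing order of $\nu_i$. Close $i$ unless a closed site is already within distance $\nu_i$. If $i$ is closed, a nearest neighbor $j$ of $i$ is open at that moment. It also stays open: if it is scanned later, then $\nu_j\ge\nu_i=D(i,j)$. Let $T_1$ and $S_1$ be the resulting open and closed sets. Then $T_1\ne\emptyset$, every busy $i$ has $D(i,S_1)\le\nu_i$, and
\begin{equation}\label{eq:one}
r\sum_{i\in T}c(i,T_1)\le4G .
\end{equation}

Discard the seats at $S_1$. Leave unchanged the seats whose route has $q=0$, and process each other route as follows.
\begin{itemize}
\item If some $v_l$ with $l<q$ is busy or lies in $S$, take the last such $l$. Release the original occupant, and send a placeholder to $v_{l+1}$. Charge it $c(v_{l+1},S_1)\le2^zc(v_l,v_{l+1})$.
\item Otherwise, set $l=0$. The occupant is a client $x$ with home $v_0$. Send it to $v_1$, at cost $c(x,v_1)\lesssim c(x,v_0)+c(v_0,v_1)$.
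\end{itemize}
At each $v_e$ with $l<e<q$, the arrival takes the seat of a core client of $v_e$ who has not yet moved. That client goes to $v_{e+1}$, at cost at most $2^zc(v_e,v_{e+1})$. The arrival at $v_q$ takes the original seat.

These intermediate sites are in $T$ and are not busy, so they belong to $T_1$ and each gives up at most $r/4$ core clients. Thus every $j\in T_1$ keeps at least $h-r/4\ge r/2$ clients, and holds $n_j\le r/2$ placeholders. No client with home in $S_1$ is seated. Summing the charges gives
\begin{equation}\label{eq:direct}
\sum_{j\in T_1}\Bigl(\sum_{x\text{ seated at }j}c(x,j)+n_j\,c(j,S_1)\Bigr)\lesssim G,
\end{equation}
where terms with $n_j=0$ have no placeholder cost.

\smallskip\noindent\emph{Step 2: removing placeholders.}
Attach each $j\in T_1$ with $n_j>0$ to a $D$-nearest site of $S_1$. Fix $s\in S_1$, and list its attached sites $j_1,j_2,\dots$ by increasing distance from $s$. Choose the least $l\ge0$ such that
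\[
h+lr/2\ \ge\ E:=\sum_{e>l}n_{j_e}.
\]
Dissolve $j_1,\dots,j_l$. Their seated clients and $K_s$ are enough to replace all placeholders at the remaining attached sites. A client of $K_s$ sent to $j_e$ is at distance at most $2D(s,j_e)$ from it. A client $x$ taken from a dissolved site $j$ is at distance at most $D(x,j)+2D(s,j_e)$. By~\eqref{eq:direct}, the total seating cost remains $O(G)$.

If $l\ge1$, minimality gives $E>h+(l-1)r/2-r/2\ge lr/4$. In particular, $j_{l+1}$ exists and survives, and
\[
r\sum_{e\le l}c(j_e,j_{l+1})
\le 2^z\,lr\,c(s,j_{l+1})
\le 2^{z+2}\sum_{e>l}n_{j_e}c(s,j_e).
\]
Let $T_2\subseteq T_1$ be the nonempty set of sites not dissolved. Each has $r$ seated clients, and
\begin{equation}\label{eq:two}
r\sum_{j\in T_1}c(j,T_2)\lesssim G .
\end{equation}

\smallskip\noindent\emph{Step 3: serving $p$ clients.}
Take the $p$ clients nearest to $T$, and place each unseated one at its nearest site in $T$. Each site of $T\setminus T_1$ holding fewer than $r$ clients sends them to its nearest site in $T_1$. After that, each site of $T_1\setminus T_2$ holding fewer than $r$ clients sends them to its nearest site in $T_2$. Open the sites that now hold clients.

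Every open site has at least $r$ clients, and at least $p$ clients are served. A client placed in this step moves at most twice more, and each site sends fewer than $r$ clients. By~\eqref{eq:one} and~\eqref{eq:two}, the total assignment cost is $O(A(T)+G)$. \qed
\end{proof}

\subsection{Analysis of the rounding}
\begin{clm}\label{cl:vertex}
Whenever its initial program is feasible, \textsf{Round} stops in polynomial time and never increases $\Psi$. Its final vector is integral or has exactly two fractional sites, whose values sum to $1$.
\end{clm}
\begin{proof}
First consider the pair added when a negative anchor $Q'=N^-(v,t)$ dismisses a positive certificate. The anchor has mass $1$ and a fractional site, so it has at least two sites. Shortest paths from $v$ connect it using edges of $D$-length less than $t$. Hence $i'$ exists. Also $(1-y_i)+(1-y_{i'})\le1$, so the new positive certificate has mass at least $1$. Thus the current $y$ is feasible for the next program.

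Marking a ball removes only zero terms from $\Psi$. When $x$ becomes full, we have
\[
\bigl(1-y(N^+(x,t))\bigr)_+\le\sum_{i:\,D(x,i)\ge t}\alpha_{ix}y_i .
\]
Since $\sum_{t\le d}t^z\le2d^z$, its new terms sum to at most its old term. So $\Psi$ never increases.

Each dismissed certificate creates at most one new certificate, at a strictly smaller level, and each certificate plays the role of $Q$ in (U3) at most once. There are therefore polynomially many updates and iterations.

At the end, only the anchors, $y(V)=k'$ and the count constraint can be tight and involve fractional sites. The fractional parts of the anchors are disjoint. Together with the set of remaining fractional sites, they give a partition into, say, $g$ nonempty groups. Each group has an integral sum, and so has at least two sites. Since $y$ is a vertex, there are at most $g+1$ fractional sites. Hence $g\le1$, and the claim follows. \qed
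\end{proof}

\begin{clm}\label{cl:marks}
Let $T\in\{T^a,T^b\}$ and $K=6\cdot2^z$. If $N^+(x,t)$ is marked, then $D(x,T)\le9t$. If $N^-(v,t)$ is marked, then $\delta(v,V\setminus T)\le Kt^z$. For $t=1$, the respective distance is zero.
\end{clm}
\begin{proof}
A ball of level $1$ has at most one site. If it is marked, the value of that site is integral and fixed. This proves the last statement.

Passing from $y$ to $T$ changes every mass to its floor or ceiling. So each surviving positive certificate meets $T$, and each surviving negative certificate meets $V\setminus T$. A surviving positive anchor has at least two sites and mass exactly $1$, so it also meets $V\setminus T$.

Start from a marked negative ball, and repeatedly pass to the certificate that dismissed the current one. Consecutive sets intersect. Every set after the first was an anchor, so ranks strictly decrease after the first step. Each level therefore occurs at most three times. A certificate of level $t'$ has $\delta$-diameter at most $(2t')^z$, and the last set meets $V\setminus T$. The distance from $v$ is thus at most $3\sum_{t'\le t}(2t')^z\le Kt^z$.

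Start instead from a marked positive ball. Pass to its dismisser if that is positive, and to the newly created pair otherwise. Repeating this gives a chain of positive certificates in which consecutive sets intersect. The level strictly decreases, except possibly in a step from a non-anchor to an anchor. So each level occurs at most twice. A set of level $t'$ has $D$-diameter at most $2t'$, and the last set meets $T$. The distance from $x$ is at most $t+2\sum_{t'\le t}2t'\le9t$. \qed
\end{proof}

Now fix $T^*\subsetneq V$ with $|T^*|=k'\ge1$ and $\Phi(T^*)\le\Gamma$.

\begin{clm}\label{cl:caps}
(i) For every point $v$ and $s>0$, at most $3\Gamma/s^z$ clients satisfy both $D(x,v)\le s$ and $\kappa_x\ge2s$.

(ii) The initial program is feasible and has value $O(\Gamma)$.
\end{clm}
\begin{proof}
(i) For $t\ge2s$, the members of $Z_t$ within distance $s$ of $v$ are pairwise within distance $t$. By considering the last one added, there are at most $2\Gamma/t^z+1\le3\Gamma/t^z$ of them. Now sum over $t\ge2s$.

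(ii) Let $P$ be the $p$ clients nearest to $T^*$. Process those with $d_x=D(x,T^*)>0$ in decreasing order of $d_x$. Choose the level $t$ with $2t\le d_x<4t$, and note that $t^z\le\Gamma$. If $x\in Z_t$, keep it.

Otherwise, more than $2\Gamma/t^z$ members of $Z_t$ lie within distance $t$ of $x$. All are at distance at least $t$ from $T^*$, so at most $\Gamma/t^z$ of them lie in $P$. At most $\Gamma/t^z$ clients were processed earlier. We can therefore replace $x$ by one of these members that is neither in $P$ nor an earlier replacement. Its distance to $T^*$ is at most $d_x+t\le\min\{5t,2d_x\}$.

We obtain $p$ distinct clients, each within five times its cap of $T^*$, of total cost at most $2^z\Gamma$. Assign them to their nearest sites in $T^*$.

The set $S^*=V\setminus T^*$ meets every forced ball. Otherwise, each seat in~\eqref{eq:forced} would have $\delta(u,S^*)\ge t^z/2$, giving $R(S^*)>\Gamma$. So all constraints hold. The last term of the objective is at most $2R(S^*)$, and the value is $O(\Gamma)$. \qed
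\end{proof}

\begin{lemma}\label{lem:round}
One of the sets returned by \textsf{Round}$(k',\Gamma)$ has $\Phi(T)\lesssim\Gamma$.
\end{lemma}
\begin{proof}
By Claims~\ref{cl:vertex} and~\ref{cl:caps}, the final value of $\Psi$ is $O(\Gamma)$. Let $T^+=T^a\cup T^b$ and $S^+=V\setminus(T^a\cap T^b)$. These are the supports of $y$ and $1-y$. We first bound the costs with respect to these larger sets.

Let $x$ be full, with $d=D(x,T^+)>0$. Take the largest level $t$ such that $t=1$ or $9t<d$. The ball $N^+(x,t)$ has mass zero and, by Claim~\ref{cl:marks}, is unmarked. It contributes $t^z\ge(d/18)^z$ to $\Psi$.

Similarly, let $u$ have $e=\min\{\pi_u,\delta(u,S^+)\}>0$. Then $e$ is a finite integer, since $k'<|V|$. Take the largest level $t$ such that $t=1$ or $Kt^z<e$. We have $t^z\le\pi_u$, and $N^-(u,t)$ is unmarked and has mass zero. It contributes $t^z\ge e/(2^zK)$. Using also~\eqref{eq:star} for the two fractional sites, we obtain
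\begin{equation}\label{eq:plus}
\sum_{x\text{ full}}c(x,T^+)+R(S^+)
+\sum_{x\text{ partial}}\sum_{i\in T^+}\alpha_{ix}c(x,i)\ \lesssim\ \Gamma .
\end{equation}

\smallskip\noindent\emph{Choosing between the two sets.}
Write $\sigma_x(T)=\sum_{i\in T}\alpha_{ix}$. Let $W$ consist of the full clients and the partial clients with $\max\{\sigma_x(T^a),\sigma_x(T^b)\}>1$. A client of the latter kind has $c(x,T^+)\le\sum_{i\in T^+}\alpha_{ix}c(x,i)$. Thus~\eqref{eq:plus} gives $\sum_{x\in W}c(x,T^+)\lesssim\Gamma$. Moreover,
\begin{equation}\label{eq:safe}
D(x,T)\le72\kappa_x\qquad(x\in W,\ T\in\{T^a,T^b\}).
\end{equation}
For a full client, the ball of level $\max\{1,8\kappa_x\}$ had mass at least $1$ when the client became full, so Claim~\ref{cl:marks} applies. For a partial client in $W$, the bound $\alpha_{ix}\le1$ implies that $\alpha_{ix}>0$ for some $i\in T^a\cap T^b$. That site is within $5\kappa_x$.

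For each of the two sets $T$, give weight $1$ to clients in $W$ and weight $\sigma_x(T)\le1$ to the others. The vector $y$ is a convex combination of the two indicator vectors. By the count constraint, one of the sets has total weight at least $p$. Call it $T=T^a$, and let $S=V\setminus T$. Then
\[
A(T)\le\sum_{x\in W}c(x,T)+\sum_{x\notin W}\sum_{i\in T}\alpha_{ix}c(x,i).
\]
The second sum is $O(\Gamma)$ by~\eqref{eq:plus}, and the opening cost is at most $\Psi+\Gamma$. If $y$ is integral, we are done. Otherwise $T^+=T+b$ and $S^+=S+a$, and two bounds remain.

\smallskip\noindent\emph{The cost of closing $b$.}
Let $d=D(b,T)>0$ and $s=d/288$. If $D(x,b)>s$, then $D(x,T)\le289\,D(x,T^+)$. If $x\in W$ and $D(x,b)\le s$, then $d/2\le D(x,T)\le2d$, and~\eqref{eq:safe} gives $\kappa_x\ge2s$. By Claim~\ref{cl:caps}, there are at most $3\Gamma/s^z$ such clients. Hence $\sum_{x\in W}c(x,T)\lesssim\Gamma$.

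\smallskip\noindent\emph{The cost of opening $a$.}
Let $d=\delta(a,S)>0$, and take the largest level $t$ such that $t=1$ or $Kt^z<d$. Then $d\le2^zKt^z$. By Claim~\ref{cl:marks}, $N^-(a,t)$ is unmarked, and so it is not forced.

A seat with $\delta(u,a)\le t^z/2$ contributes $O(\min\{\pi_u,t^z/2\})$ to $R(S)$. These contributions sum to $O(\Gamma)$, because~\eqref{eq:forced} fails. Every other seat has $\delta(u,S)\le\delta(u,a)+d\lesssim\delta(u,a)$, and therefore $\delta(u,S)\lesssim\delta(u,S^+)$. By~\eqref{eq:plus}, $R(S)\lesssim\Gamma$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The value $\Phi(\{i_0\})$ is finite, since either another site is closed or the $r\le n$ seats can all be filled. It has polynomial bit length, so Algorithm~\ref{alg} runs in polynomial time.

If $V$ minimizes $\Phi$, it is in $\mathcal L$. Otherwise some iteration has the correct $k'$ and $\Phi^*\le\Gamma\le2\Phi^*$, and Lemma~\ref{lem:round} applies. Thus the chosen set has at most $k$ sites and $\Phi(T)\lesssim\Phi^*$. Lemma~\ref{lem:repair} turns it into a feasible solution of cost $O(\Phi^*)$. For the correct $o_{\max}$, this is $O(\opt)$ by Lemma~\ref{lem:sites}. \qed

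\subsection*{A barrier for the labelled version}
We now prove Theorem~\ref{thm:hard}.

\paragraph{Without outliers.}
Consider a feasible instance. For each $j$, compute a minimum-cost perfect matching, under $D^2$, between the points labelled $w$ or $a_j$ and those labelled $b_j$. Pairing points inside optimal clusters shows that each matching costs at most $2\,\opt$.

Each component of the union of the three matchings is a pair labelled $a_j,b_j$ or a star labelled $w,b_1,b_2,b_3$. In either case it is balanced. Compute a constant-factor solution to unconstrained $k$-means, and assign each component to the center nearest its $a_j$ or $w$ point. All clusters are balanced. Components have at most four points, so the cost is $O(\opt)$.

\paragraph{With outliers.}
We reduce from three-dimensional matching, using chains of points as wires in the tradition of~\cite{ms}. There are three classes of $q$ elements each, and $N\ge q$ triples. Replace each edge of the element--triple incidence graph by a path of $\Lambda$ unit edges. Use the shortest-path metric truncated at $2\Lambda$.

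Put a $w$ point at each triple, and a $b_j$ point at each element of class $j$. On every path incident to such an element, put one $a_j$ point and one $b_j$ point at each internal vertex. Every vertex is a facility. Let $k$ be the number of vertices, and let $m=N-q$. The instance is feasible: discard $m$ points labelled $w$ and use one cluster.

Suppose there is a perfect matching. Discard the $w$ points of the unused triples. On each path to a used triple, move every $b_j$ point, including the one at the element, one step towards the triple. All clusters are balanced, and the cost is $3q\Lambda$.

Conversely, suppose a solution costs less than $\Lambda^2$. Over the whole input, $\sum_j(\#w+\#a_j-\#b_j)=3m$. Deleting a point lowers this sum by at most $3$, with equality only for label $w$. So the outliers are exactly $m$ points labelled $w$, and $q$ triples remain.

Every cluster has diameter less than $2\Lambda$. Fix an element $e$ of class $j$, and consider the clusters containing the $a_j$ and $b_j$ points at $e$ or on its paths. They contain no other points with those labels. Their $w$ points come only from triples containing $e$. Summing the $j$th balance equation over these clusters shows that they contain exactly one $w$ point. Hence the $q$ remaining triples cover every element and form a perfect matching.

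The gap is $\Lambda/(3q)$, while $n=O(N\Lambda)$. Taking $\Lambda$ to be a sufficiently large fixed power of $N$ proves the theorem. \qed

\section{Conclusion and Open Problems}
For a uniform lower bound and at most $k$ centers, any number of outliers can be handled in polynomial time within a constant factor. Theorem~\ref{thm:hard} shows that, unless P${}={}$NP, no polynomial-time constant-loss reduction covers all labelled constraints for $k$-means, even those preserved by merging clusters.

Three questions remain. Our repair step needs every closed site to supply a constant fraction of every other site's requirement; can facility-dependent lower bounds be handled together with outliers? The same step may close centers; can one insist on exactly $k$ clusters? Finally, how close can polynomial-time algorithms come to the FPT ratios $3+\veps$ and $9+\veps$?

\end{document}
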